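# A characterization of the norms admitting exact cutting planes in Lipschitz optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some outer approximation methods for Lipschitz optimization map the domain into a space of higher dimension, where each function value yields a linear cut. We determine all norms on $\mathbb{R}^n$ for which, in some finite dimension, one cut can remove exactly the ball excluded by the Lipschitz condition, whatever its center and radius. No regularity is assumed of the norm or of the map. Such a map exists if and only if the unit ball is a polytope or the open unit ball equals $\{P>0\}$ for a polynomial $P$. For the $\ell_p$ norm with $n\ge2$, this means that $p$ is $1$, $\infty$, or a fraction whose numerator in lowest terms is even.

**Keywords:** Global Optimization, Lipschitz Optimization, Cutting Plane, Lifting, Functional Equation.

## 1 Introduction

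This paper determines the scope of a basic reduction in Lipschitz optimization. A function value above the incumbent excludes a ball around the trial point. The remaining region is nonconvex, so cutting planes do not apply directly. Thach and Tuy (1987), and after them Yamada, Tanaka and Tanino (2008), move the problem to a hemisphere in $\mathbb{R}^{n+1}$, where a hyperplane removes part of the excluded ball. With stereographic projection, or with a paraboloid, it removes exactly that ball.

These constructions use the Euclidean norm. The best available Lipschitz estimate often involves another norm, since any symmetric convex body containing the gradients defines one. We therefore ask which norms admit such a change of variables, allowing any finite dimension and any map, measurable or not. We call an exact change of variables a *lifting*. Theorem 3.2 gives the answer:

> A norm has a lifting if and only if its unit ball is a polytope or its open unit ball is defined by one strict polynomial inequality.

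Thus, for $n\ge2$, the norms $\ell_1,\ell_{4/3},\ell_4,\ell_\infty$ have liftings, while $\ell_{3/2},\ell_3,\ell_\pi$ have none. The main tool, Theorem 3.1, concerns measurable functions on homothetic copies of a curved set. It shows that generic linear relations among them come from polynomial identities.

The linearization of one polynomial inequality is classical; see Agarwal and Matoušek (1994). Barvinok (2003) approximated every norm by polynomials, which gives inexact cuts. In the negative direction, Naszódi and Taschuk (2010) found a convex body in $\mathbb{R}^3$ whose translates have infinite VC dimension, which rules out a lifting. This obstruction is absent for planar bodies and for semialgebraic bodies. The corresponding notion for finite matrices is sign-rank. Bun and Juvekar (2026) showed that intersecting two half-spaces of $\mathbb{R}^d$ can raise it to $e^{cd}$. Our results concern a continuum of balls and assert no bound for finite matrices.

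Several ideas below come from earlier work. Regularity of solutions of functional equations by averaging and compactness is the method of Járai (2005). We extend it to an equation that holds only on a set of positive measure. Rationality along pencils was used by Timorin (2012) for smooth maps taking lines to plane curves. The parity argument goes back, for polynomials, to Minsky and Papert (1969). For polytopes we combine the quasi-helices of Kahane (1981) and Talagrand (1992) with the use of approximate sign functions by Beigel, Reingold and Spielman (1995).

Section 2 states the problem and defines liftings. Section 3 constructs liftings for the two classes of norms and proves that no other norm has one.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\operatorname{int}X$ and $\operatorname{bd}X$ for the interior and boundary of $X$. Area means $(n-1)$-dimensional Hausdorff measure, and a facet is a face of dimension $n-1$. Analytic means real analytic. A linear subspace is identified with the orthogonal projector onto it.

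## 2 A Lipschitz Optimization Problem and Its Liftings

Let $n\ge2$, and let $\|\cdot\|_K$ be a norm on $\mathbb{R}^n$ with closed unit ball $K$. Consider

$$\text{(LOP)}\quad\begin{cases}\text{minimize}& f(x),\\ \text{subject to}& x\in X,\end{cases}$$

where $X$ is compact and convex, and $|f(x)-f(y)|\le L\|x-y\|_K$ on an open set $\Omega\supset X$.

Let $\alpha$ be the incumbent value, let $f(y)>\alpha$, and put $r=(f(y)-\alpha)/L$. Then $f>\alpha$ on $\Omega\cap(y+r\operatorname{int}K)$. The function $f(y)-L\|x-y\|_K$ shows that this evaluation alone excludes nothing more.

**Definition 2.1** Let $\Omega\subset\mathbb{R}^n$ be nonempty and open. A map $\Phi$ from $\Omega$ to a finite-dimensional real vector space is a *lifting* for $K$ if, for every $y\in\Omega$ and $r>0$, there is an affine function $\ell$ with

$$\{x\in\Omega:\ell(\Phi(x))>0\}=\Omega\cap(y+r\operatorname{int}K).$$

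Under a lifting, the region left by finitely many evaluations is the preimage of a polyhedron with one inequality per evaluation. Adjoining $x$ to $\Phi(x)$ also accommodates the linear cuts for $X$.

Restricting $\Phi$ to an affine slice of $\Omega$ shows that the existence of a lifting passes to subspaces.

## 3 A Characterization of Norms with a Lifting

### 3.1 Cutting Planes

This subsection gives the two constructions and a normal form for an arbitrary lifting.

**Lemma 3.1** *If $\operatorname{int}K=\{P>0\}$ for a polynomial $P$, then $K$ has a polynomial lifting on $\mathbb{R}^n$.*

*Proof.* The function $P((x-y)/r)$ is a linear combination of the monomials in $x$ of degree at most $\deg P$. □

**Lemma 3.2** *If $K$ is a polytope, then $K$ has a continuous lifting on $\mathbb{R}^n$.*

*Proof.* Write $\operatorname{int}K=\{z:\langle c_j,z\rangle<1,\ j=1,\dots,k\}$ and put $\delta=3^{-k}$. By Kahane (1981) and Talagrand (1992), there is a map $\gamma$ from $\mathbb{R}$ to a finite-dimensional Euclidean space with

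$$(1-\delta)|s-t|\le|\gamma(s)-\gamma(t)|^2\le(1+\delta)|s-t|\qquad(s,t\in\mathbb{R}).$$

Given $y$ and $r$, set

$$z_j=r-\langle c_j,x-y\rangle,\qquad \omega_j=|\gamma(\langle c_j,x\rangle)-\gamma(\langle c_j,y\rangle+r)|^2,$$

$$v(x)=\prod_j(\omega_j+z_j)-\prod_j\omega_j .$$

As functions of $x$, both $z_j$ and $\omega_j$ lie in the span of $1$, $\langle c_j,x\rangle$, $|\gamma(\langle c_j,x\rangle)|^2$ and the coordinates of $\gamma(\langle c_j,x\rangle)$. Hence $v$ lies in a finite-dimensional space of continuous functions that does not depend on $y,r$. Let $\Phi$ list a basis of that space.

If all $z_j>0$, then $v>0$. If some $z_j=0$, then $v=0$. In the remaining case, some factor $1+z_j/\omega_j$ has modulus at most $2\delta$ and all have modulus at most $3$. Their product is less than $1$, so $v<0$. □

We write $w=(y,r)$. Functions $a_1,\dots,a_m$ on a set $U$ are called *independent* if no combination $\sum_i a_ip_i$, with polynomials $p_i$ not all zero, vanishes on a subset of $U$ of positive measure.

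**Lemma 3.3** *Suppose that $K$ has a lifting into $\mathbb{R}^{N-1}$. Then there are a bounded Borel set $U\subset\Omega$ of positive measure and Borel maps $\varphi:U\to\mathbb{R}^N\setminus\{0\}$ and $\psi:\Omega\times(0,\infty)\to\mathbb{R}^N$ such that $v_w=\langle\psi(w),\varphi\rangle$ satisfies, on $U$,*

$$v_w>0\ \text{ in } y+r\operatorname{int}K,\qquad v_w=0\ \text{ on } y+r\operatorname{bd}K,\qquad v_w\le0\ \text{ elsewhere}.\tag{1}$$

*Moreover, $\varphi=\sum_{i=1}^m a_iq_i$ with independent Borel functions $a_i$ and vector polynomials $q_i$. Every point of $U$ is a density point of $U$ and a point of approximate continuity of each $a_i$.*

*Proof.* Let $\varphi(x)$ be $(\Phi(x),1)$ and let $\psi(w)$ be the coefficient vector of a cut, both scaled to unit length.

For a bounded map $g$ from an open set to $\mathbb{R}^N$, let $C_g(x)$ be the intersection, over all neighborhoods $V$ of $x$, of the closed convex hulls of $g(V)$. This compact convex set contains $g(x)$. Its support function $h(x,u)$ is upper semicontinuous in $x$ and Lipschitz in $u$. Hence its Steiner point

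$$g^*(x)=N\int_{S^{N-1}}h(x,u)\,u\,du$$

is a Borel function of $x$, where $du$ is the uniform probability measure. The Steiner point lies in the relative interior of $C_g(x)$ (Schneider (2014)).

Therefore a linear function that is nonpositive on $g$ near $x$ is nonpositive at $g^*(x)$. One that is positive on $g$ near $x$ is positive at $g^*(x)$. Replace $\varphi$ by $\varphi^*$, and then $\psi$ by $\psi^*$. This preserves $v_w>0$ in the open ball and $v_w\le0$ outside the closed ball. In particular, $\varphi$ never vanishes. Both sides of a sphere have positive lower density at each of its points, so $v_w=0$ at every Lebesgue point of $\varphi$ on the sphere.

For a bounded Borel set $U\subset\Omega$ of positive measure, consider the span of the coordinates of $\varphi|_U$ over the field of rational functions, modulo null sets. Choose $U$ to minimize its dimension. A basis remains a basis on each subset of positive measure, so it is independent. Clearing denominators and deleting a null set gives the remaining assertions. □

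We also record a consequence of density.

**(D)** Let $x_0$ be a density point of a Borel set $U$, and let $\sigma_1,\dots,\sigma_k$ be compactly supported probability measures on $\mathbb{R}^n$. For all small $\varepsilon>0$, the $w$ with $|y-x_0|<\varepsilon$, $0<r<\varepsilon$ and
$$\sigma_j\{\theta:y+r\theta\in U\}>0\qquad(j=1,\dots,k)$$
form a set of positive measure.

Indeed, the proportion of $w$ in this range with $y+r\theta\notin U$ tends to zero, uniformly for bounded $\theta$.

### 3.2 A Functional Equation

The next lemma is the source of all regularity in the proof.

**Lemma 3.4** *Let $U\subset\mathbb{R}^n$ be a bounded Borel set of positive measure, and let $F:U\to\mathbb{R}^q$ be Borel. Let $H$ be an analytic map from an open subset of $(\mathbb{R}^q)^M$ to $\mathbb{R}^q$. Let $\mu$ be a probability measure on $(\mathbb{R}^n)^M$ whose $M$ marginals are absolutely continuous. Denote by $T(x)$ the set of $t=(t_1,\dots,t_M)$ for which*

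$$F(x)=H\bigl(F(x+t_1),\dots,F(x+t_M)\bigr)\tag{2}$$

*is defined and true. Suppose that $\mu(T(x))\ge c>0$ for almost every $x\in U$. Then $F$ agrees on a set of positive measure with an analytic map defined on an open ball.*

*Proof.* Tuples carry the maximum norm.

*Step 1: localization.* By Lusin's theorem, choose a compact $B\subset U$ on which $\mu(T(x))\ge c$ and on which $F$ and $x\mapsto1_{T(x)}\in L^1(\mu)$ are continuous. Add to the definition of $T(x)$ the requirement that all $x+t_i$ lie in $B$. Since the marginals are absolutely continuous, continuity is preserved. Also $\mu(T(x))\ge c/2$ on $B$, provided that $U\setminus B$ has small enough measure.

Fix $x_0\in B$. Choose $t^0\in T(x_0)$ all of whose neighborhoods meet $T(x_0)$ in positive measure. Put $b_i=F(x_0+t_i^0)$ and write

$$H(b+z)=H(b)+\sum_iL_iz_i+R(z).$$

The series $R$ has no terms of degree below two. So, for some $\delta>0$, it converges absolutely and is $\frac14$-Lipschitz on $\|z\|\le2\delta$, even for entries in a commutative Banach algebra. Choose $0<\varepsilon\le\frac14$ with

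$$24\,C_n\,\varepsilon\sum_i\|L_i\|\le1,$$

where $C_n\ge1$ is the constant, depending only on $n$, that appears in Step 2.

Let $\nu$ be $\mu$ conditioned on the intersection of $T(x_0)$ with a small neighborhood of $t^0$. A small open ball $D$ about $x_0$ then has the following properties:

- (i) $\|F(x+t_i)-b_i\|\le\delta$ whenever $x\in D$, $t\in\operatorname{supp}\nu$ and $x+t_i\in B$;
- (ii) $\nu(T(x))\ge1-\varepsilon$ for $x\in D\cap B$;
- (iii) $\nu\{t:x+t_i\notin B\}\le\varepsilon$ for all $x\in D$ and all $i$.

Finitely many such balls cover $B$. Let $\delta_1$ be the least of their numbers $\delta$. Choose $\delta_0>0$ so that any two points of $B$ within distance $\delta_0$ lie in one of the balls.

*Step 2: a uniform Lipschitz bound.* For $\rho>0$, let $\mathcal A$ be the Banach algebra of power series in $\tau_1,\dots,\tau_n$ with norm $\|\sum c_\beta\tau^\beta\|=\sum|c_\beta|\rho^{|\beta|}$, or its quotient by a power of one variable.

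A *solution* is a Borel map $u:B_0\to\mathcal A^q$, where $B_0$ has full measure in $B$, such that:

- the constant term of $u$ is $F$, and $\|u-F\|\le\delta_1$;
- for each $x\in B_0$, equation (2) holds for $u$ as a formal identity for $\mu$-almost every $t\in T(x)$.

Null sets may be deleted from $B_0$ freely, because the marginals are absolutely continuous.

Let $x,x'\in B_0\cap D$ and $T=T(x)\cap T(x')$, so that $\nu(T)\ge1-2\varepsilon\ge\frac12$. Put $\Delta_i(t)=u(x+t_i)-u(x'+t_i)$. Subtracting the two equations and averaging over $T$ gives

$$\|u(x)-u(x')\|\le2\sum_i\|L_i\|\,\Bigl\|\int_T\Delta_i\,d\nu\Bigr\|+\frac14\max_i\operatorname*{ess\,sup}_{T}\|\Delta_i\|.\tag{3}$$

We claim that every solution is $C_0$-Lipschitz, with $C_0$ independent of the solution, of $\rho$ and of the quotient. For $\eta>0$, let

$$\Lambda=\sup_{x,x'\in B_0}\frac{\|u(x)-u(x')\|}{|x-x'|+\eta}<\infty .$$

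The map $u$ is $2\Lambda$-Lipschitz on a maximal $\eta$-separated subset of $B_0$. A Lipschitz map from a subset of $\mathbb{R}^n$ to a Banach space extends to $\mathbb{R}^n$, with its constant multiplied by a factor depending only on $n$ (Johnson, Lindenstrauss and Schechtman (1986)). Extend from the separated set, retract radially onto the ball of radius $\sup\|u\|$, and restore the values of $u$ on $B_0$. The resulting extension $\tilde u$ has the same bound as $u$ and satisfies

$$\|\tilde u(x)-\tilde u(x')\|\le C_n\Lambda(|x-x'|+\eta)\qquad(x,x'\in\mathbb{R}^n).$$

Approximate the density of the $i$-th marginal of $\nu$ within $\varepsilon$ in $L^1$ by a fixed smooth compactly supported function $\kappa_i$. Then $\int_T\Delta_i\,d\nu$ differs from

$$\int\bigl(\kappa_i(z-x)-\kappa_i(z-x')\bigr)\tilde u(z)\,dz$$

by at most $3\varepsilon C_n\Lambda(|x-x'|+\eta)$. The displayed integral has norm at most $\|\nabla\kappa_i\|_{L^1}(\max_B\|F\|+\delta_1)|x-x'|$. Thus (3) gives

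$$\|u(x)-u(x')\|\le C|x-x'|+\tfrac12\Lambda(|x-x'|+\eta),$$

where $C$ depends only on the data of Step 1. After enlarging $C$, this also holds for $|x-x'|>\delta_0$, since $u$ is bounded. Hence $\Lambda\le2C$. Letting $\eta\to0$ proves the claim.

*Step 3: Taylor series in one direction.* Fix $0<\rho\le\delta_0$ with $n\rho C_0\le\delta_1$. Starting from $u_0=F$, we construct solutions $u_j$ involving only $\tau_1,\dots,\tau_j$, with $\|u_j-F\|\le j\rho C_0$.

Suppose that $u=u_{j-1}$ is given. Write $\tau=\tau_j$, let $e$ be the $j$-th unit vector, and let $\partial$ be the derivative in $x$ along $e$. It is taken coefficientwise, through Lipschitz extensions, and is well defined almost everywhere on $B$. Set

$$u^{(0)}=u,\qquad u^{(l+1)}=u+\int_0^{\tau}\partial u^{(l)}\,d\tau .$$

We show by induction that $u^{(l)}$ is a solution modulo $\tau^{l+1}$. If it is, Step 2 and Fatou's lemma give $\|\partial u^{(l)}\|\le C_0$ almost everywhere. Hence $\|u^{(l+1)}-F\|\le j\rho C_0$.

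Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. So we may apply $\partial$ to the equation for $u^{(l)}$ with $t$ fixed. Since $\partial_\tau u^{(l+1)}=\partial u^{(l)}$, the two sides of the equation for $u^{(l+1)}$ have the same $\tau$-derivative modulo $\tau^{l+1}$. They also agree at $\tau=0$. Fubini's theorem completes the induction.

The series $u_j=\sum_l\partial^lu\,\tau^l/l!$ is therefore a solution with the required bound. After deleting a null set, $\partial_\tau u_j=\partial u_j$ on $B_0$, and this derivative has norm at most $C_0$.

*Step 4: the series represents the function.* Write $u_j(x;s)$ for the result of substituting $\tau=s$. Let $\Lambda$ be the least constant such that

$$\|u_j(x;s)-u_j(x+he;s-h)\|\le\Lambda|h|$$

whenever $x,x+he\in B_0$ and $|s|,|s-h|\le\rho/2$. By Steps 2 and 3, $\Lambda\le2C_0$.

Fix such $x,s,h$, and a ball $D$ containing $x$ and $x'=x+he$. Substitution is a homomorphism that does not increase norms. So (3) also bounds the present difference, with

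$$\Delta_i(t)=u_j(x+t_i;s)-u_j(x+t_i+he;s-h).$$

For almost every $t\in T$, consider $\lambda\mapsto u_j(x+t_i+\lambda e;s-\lambda)$ at those $\lambda$ between $0$ and $h$ for which $x+t_i+\lambda e\in B_0$. This function is $\Lambda$-Lipschitz. Termwise differentiation shows that its derivative vanishes almost everywhere on its domain. Extend it to the closure of its domain, and affinely across the gaps. Integrating the derivative gives

$$\|\Delta_i(t)\|\le\Lambda\cdot\operatorname{meas}\{\lambda\text{ between }0\text{ and }h:\ x+t_i+\lambda e\notin B_0\}.$$

By (iii), $\|\int_T\Delta_i\,d\nu\|\le\varepsilon\Lambda|h|$. Now (3) gives $\Lambda\le\Lambda/2$, so $\Lambda=0$. Taking $s=h$, we obtain

$$u_j(x;h)=u_{j-1}(x+he)\qquad(x,\ x+he\in B_0,\ |h|\le\rho/2).$$

Use a common $B_0$ for all $j$. For $h\in[-\rho/2,\rho/2]^n$, it follows that $F(x+h)$ is the value of the series $u_n(x)$ at $h$, provided that

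$$x,\quad x+h_ne_n,\quad x+h_ne_n+h_{n-1}e_{n-1},\quad\dots,\quad x+h$$

all lie in $B_0$. By continuity of translations in $L^1$, such pairs $(x,h)$ form a set of positive measure. Fixing a suitable $x$ proves the lemma. □

### 3.3 Linear Relations on Homothetic Copies

Fix a nondegenerate compact interval $I\subset(0,\infty)$, with its uniform probability measure. Let $\sigma$ be a compactly supported probability measure on $\mathbb{R}^n$. An *incidence* is a triple $(x,r,\theta)\in\mathbb{R}^n\times I\times\operatorname{supp}\sigma$, and its *parameter* is

$$w=(y,r),\qquad y=x-r\theta .$$

Incidences carry the measure $dx\,dr\,d\sigma=dy\,dr\,d\sigma$, so we also write them as $(w,\theta)$. A set of incidences has a section at each $x$, consisting of pairs $(r,\theta)$, and a section at each $w$, consisting of points $\theta$.

We consider finite families $(\sigma_j)_{j\in J}$ with the following property.

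**(S)** For any $n$ distinct indices $j$, if all $\theta_j,\theta_j'$ are drawn independently with laws $\sigma_j$, then the $n$ vectors $\theta_j'-\theta_j$ are almost surely linearly independent.

A *system* in $\mathbb{R}^N$ consists of:

- a bounded Borel set $U$ of positive measure;
- Borel fields of subspaces $F(x)$ for $x\in U$, and $G_j(w)$ for $j\in J$, each of constant dimension;
- Borel sets $Z_j$ of $\sigma_j$-incidences with $x\in U$, whose sections at every $x\in U$ have positive measure, and on which $F(x)\perp G_j(w)$.

A *refinement* is a system obtained by shrinking $J$, $U$ and the $Z_j$, and enlarging $F$ and the $G_j$ on the incidences that remain.

**Lemma 3.5** *Assume (S), and let $k\ge1$. Every system in $\mathbb{R}^N$ with at least $kn^N$ indices has a refinement with at least $k$ indices in which $F$ is the restriction of an analytic field of subspaces on an open ball.*

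*Proof.* Put $k_d=kn^{N-d}$. Let $d$ be the largest integer for which some refinement has $\dim F\ge d$ and $k_d$ indices. If $d=N$, we are done. Otherwise, choose among these refinements one maximizing $\sum_j\dim G_j$. It has $\dim F=d$.

We use an elementary observation: if $N$ subspaces of $\mathbb{R}^N$ have a proper sum, then one of them lies in the sum of its predecessors.

*Step 1: each side determines the other.* For each $j$, and almost every $(w,\theta_1,\dots,\theta_N)$ with all $(w,\theta_l)\in Z_j$, we claim that

$$G_j(w)^\perp=\sum_{l=1}^NF(y+r\theta_l).\tag{4}$$

Suppose not. By the observation and Fubini's theorem, we can fix $s$ and $\theta_1,\dots,\theta_{s-1}$ so that

$$F(y+r\theta)\subset E(w):=\sum_{l<s}F(y+r\theta_l)\subsetneq G_j(w)^\perp$$

on a subset of $Z_j$ of positive measure. We may take $\dim E$ constant there. Replace $Z_j$ by this subset and $G_j$ by $E^\perp$, and keep only those $x$ whose section has positive measure. This refinement increases $\sum_j\dim G_j$, a contradiction.

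Next let $J'\subset J$ have $k_{d+1}$ elements. For each $j\in J'$, take $N$ incidences of $Z_j$ at $x$, with parameters $w_{j1},\dots,w_{jN}$. For almost every $x$ and almost every such choice, we claim that

$$F(x)^\perp=\sum_{j\in J'}\sum_{l=1}^NG_j(w_{jl}).\tag{5}$$

Where (5) fails, each $j$ has an index $s_j$ with $G_j(w_{js_j})\subset\sum_{l<s_j}G_j(w_{jl})$. If it fails on a set of positive measure, fix the $s_j$, and by Fubini's theorem fix the pairs $(r,\theta)$ numbered $l<s_j$. For a set of $x$ of positive measure, the subspace

$$F'(x)=\Bigl(\sum_{j\in J'}\sum_{l<s_j}G_j(w_{jl})\Bigr)^\perp$$

strictly contains $F(x)$. For each $j\in J'$, it is orthogonal to $G_j(w)$ on a part of positive measure of the section at $x$. Making $\dim F'$ constant gives a refinement that contradicts the choice of $d$.

*Step 2: large sections.* Shrink $U$ so that all sections at points of $U$ have measure at least $2c_1>0$. For small $c_2>0$, repeat the following two operations countably many times.

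1. From each $Z_j$, delete every section at a parameter $w$ that has measure less than $c_2$.
2. Delete every $x$, with all its incidences, at which some section has measure less than $c_1$.

All parameters lie in a bounded set, and each section is deleted at most once. So the first operation removes total measure $O(c_2)$. Each deleted $x$ has lost measure at least $c_1$ through that operation. The deleted points therefore have measure $O(c_2/c_1)$.

For small $c_2$, the limiting set $U$ has positive measure. Its sections at points have measure at least $c_1$, and the nonempty sections at parameters have measure at least $c_2$. Relations (4) and (5) remain valid.

*Step 3: the functional equation.* Split $J$ into $n$ blocks of size $k_{d+1}$. Starting at $x\in U$, generate a random tree in $n$ rounds, using a new block in each round. At each current point $x'$ and for each $j$ in the block, draw $N$ pairs $(r,\theta)$ with law $dr\,d\sigma_j$. For each pair, draw $N$ points $\theta'$ with law $\sigma_j$. The children of $x'$ are the points $x'+r(\theta'-\theta)$. All draws are independent.

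Write the leaves as $x+t_1,\dots,x+t_M$. The law $\mu$ of $t$ does not depend on $x$. Each $t_i$ is a sum of $n$ terms $r(\theta'-\theta)$ with distinct indices and independent uniform factors $r$. By (S), its law is absolutely continuous.

By Step 2, all incidences used in the tree belong to their sets $Z_j$ with probability at least some $c>0$, uniformly in $x\in U$. For almost every $x$, relations (4) and (5) hold at every node almost surely on this event. This follows from Fubini's theorem and translation invariance. Thus $F(x)$ is obtained from the $F(x+t_i)$ by a fixed sequence of sums and orthogonal complements, all of prescribed dimension.

The projector onto an $s$-dimensional sum of subspaces is the spectral projector of the sum of their projectors for its $s$ largest eigenvalues. This is analytic on the open set of symmetric matrices where those eigenvalues are separated from the others. Hence (2) holds, with probability at least $c$, for one analytic map $H$.

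By Lemma 3.4, $F$ agrees on a set of positive measure with an analytic symmetric matrix function on a ball. By the identity theorem, that function is a projector of rank $d$ throughout the ball. Restrict $U$ to this set. □

The next fact is classical for holomorphic functions (Bochner and Martin (1948)). We include a proof for real variables.

**Lemma 3.6** *An analytic function on an open box that is rational in each variable separately is rational.*

*Proof.* Write the function as $g(s,t)$, with $t$ the last variable. By induction, $g(\cdot,t)$ is rational for every $t$. By Baire's theorem, there are an integer $d$ and a nonempty open set of $s$ on which the $2d+2$ functions $t^l$ and $t^lg(s,t)$, $0\le l\le d$, are linearly dependent as functions of $t$.

Evaluate these functions at fixed points $t_1,t_2,\dots$, and take a minor of the largest possible order that is not identically zero on this open set. Border it with one more function and a variable point $t$. Expanding the vanishing determinant gives $Ag=B$. Here $A$ and $B$ are polynomial in $t$, rational in $s$, and not both zero. Hence $A\ne0$ and $g=B/A$. □

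**Theorem 3.1** *Let $\sigma$ be a compactly supported probability measure on $\mathbb{R}^n$ that vanishes on every hyperplane. Let $a_1,\dots,a_m$ be independent Borel functions on a bounded Borel set $U$. Let $p^w=(p_1^w,\dots,p_m^w)$ be polynomials of bounded degree whose coefficients are Borel functions of $w=(y,r)$, $r>0$. Then, for $dw\,d\sigma$-almost every $(w,\theta)$ with $x=y+r\theta\in U$,*

$$\sum_ia_i(x)p_i^w(x)=0\quad\Longrightarrow\quad p_1^w(x)=\dots=p_m^w(x)=0 .$$

*Proof.* Suppose that the implication fails on a set $Z$ of positive measure. We may restrict $r$ to a compact interval. Whenever we shrink sets below, we keep the measure of $Z$ positive.

Identify the space of $m$-tuples of polynomials within the degree bound with $\mathbb{R}^N$. Let $a(x)\in\mathbb{R}^N$ represent the functional $p\mapsto\sum_ia_i(x)p_i(x)$. It is nonzero almost everywhere. After shrinking $U$, the lines spanned by $a(x)$ and $p^w$ form a system, with $n^N$ copies of $\sigma$ and of $Z$. Condition (S) holds because $\sigma$ vanishes on hyperplanes.

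By Lemma 3.5, after shrinking $U$ and $Z$, there is an analytic field $F$ on a ball $D\supset U$ with

$$a(x)\in F(x)\ \text{ on }U,\qquad F(x)\perp p^w\ \text{ on }Z.$$

We may assume that $Z\subset W\times\Theta$, where $W$ and $\Theta$ are open balls and $y+r\theta\in D$ throughout $W\times\Theta$. Any sum of analytic fields of subspaces on $W$ has maximal dimension, and is analytic, off a closed null set. So such a sum may be assumed analytic after shrinking $W$.

*Step 1: an analytic manifold of points $\theta$.* Take $N+1$ points in the section of $Z$ at $w$. One of the corresponding subspaces $F(y+r\theta)$ lies in the sum of its predecessors. By Fubini's theorem, we can fix $\theta_1,\dots,\theta_s$ and shrink $Z$ so that, on $Z$,

$$F(y+r\theta)\subset E(w):=\sum_{l=1}^sF(y+r\theta_l),\qquad p^w\perp E(w).$$

Assume that $E$ is analytic, and put

$$S=\{\theta\in\Theta:\ F(y+r\theta)\subset E(w)\text{ for all }w\in W\}.$$

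By the identity theorem, almost every incidence of $Z$ has $\theta\in S$.

The set $S$ is the common zero set of analytic functions, so it is a countable union of connected analytic submanifolds. This follows by induction on dimension: the zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic hypersurfaces.

Choose one such manifold $\Sigma\subset S$ and shrink $Z$ into $W\times\Sigma$. Since $\sigma(\Sigma)>0$, no hyperplane contains $\Sigma$. Define

$$G(w)=\{g\in\mathbb{R}^N:\ F(y+r\theta)g=0\text{ for all }\theta\in\Sigma\}.$$

Then $p^w\in G(w)$ on $Z$. After shrinking $W$, the space $G(w)$ is the graph, over a fixed coordinate subspace, of a matrix that is analytic in $w$.

*Step 2: this matrix is rational.* Fix $\theta_0\in\Sigma$ and an analytic chart $\theta(\xi)$ of $\Sigma$ with $\theta(0)=\theta_0$. Consider a line $w=(x-r\theta_0,r)$, with $x$ fixed. Since $\Sigma$ is connected, $g\in G(w)$ if and only if all Taylor coefficients at $\xi=0$ of

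$$F\bigl(x+r(\theta(\xi)-\theta_0)\bigr)g$$

vanish. These are linear equations in $g$ whose coefficients are polynomials in $r$. By Cramer's rule, the matrix is rational along every line of direction $(-\theta_0,1)$.

The manifold $\Sigma$ contains $n+1$ affinely independent points, and their directions form a basis of $\mathbb{R}^{n+1}$. By Lemma 3.6, the matrix is rational. Clearing denominators gives polynomial maps $w\mapsto g^w\in G(w)$ that span $G(w)$ off a null set.

*Step 3: independence.* Let $g^w$ be one of these maps, and fix $r$ and $\theta\in\Sigma$. Since $a(x)\in F(x)$,

$$\sum_ia_i(x)\,g_i^{(x-r\theta,\,r)}(x)=0\qquad\text{whenever }(x,r,\theta)\in Z .$$

The coefficient of each $a_i$ is a polynomial in $x$. If these $x$ form a set of positive measure, independence makes all the coefficients zero. Thus $g_i^w(x)=0$ for all $i$, almost everywhere on $Z$. As $p^w\in G(w)$, the same holds for $p^w$. This contradicts the definition of $Z$. □

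### 3.4 The Characterization

We treat the flat part of the unit sphere first.

**Lemma 3.7** *If $K$ has a lifting into $\mathbb{R}^{N-1}$, then $K$ has fewer than $Nn^N$ pairwise nonparallel facets.*

*Proof.* Suppose that there are $Nn^N$ such facets $S_j$, with unit normals $c_j$. Take $U,\varphi,\psi$ from Lemma 3.3.

Fix $j$. Consider Borel sets $U'\subset U$ of positive measure, together with Borel fields of subspaces $\Gamma_j(t)$, $t\in\mathbb{R}$, of constant dimension, such that $\varphi(x)\perp\Gamma_j(\langle c_j,x\rangle)$ on $U'$. Choose them with $\dim\Gamma_j$ maximal.

Write $x=tc_j+\theta$ with $\theta\perp c_j$. The proof of (4) shows that, for almost every $t$, the values of $\varphi$ at almost every $N$-tuple in the slice $U'\cap\{\langle c_j,x\rangle=t\}$ span $\Gamma_j(t)^\perp$. Hence, for almost every $t$,

$$\text{every vector orthogonal to }\varphi\text{ on a part of the slice of positive area lies in }\Gamma_j(t).\tag{6}$$

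This property persists when $U'$ shrinks. So we may shrink $U$ until it holds for every $j$.

Let $\sigma_j$ be uniform on the unit ball of $c_j^\perp$. To check (S), take $n$ of these hyperplanes. Choose independent vectors from the first $n-1$, with the first vector outside the last hyperplane. The last hyperplane then supplies a vector completing a basis. So the determinant is a nonzero polynomial on the product of the hyperplanes, and (S) follows.

Apply Lemma 3.5 with $k=N$, with $F(x)=\mathbb{R}\varphi(x)$ and $G_j(w)=\Gamma_j(\langle c_j,y\rangle)$, and with all incidences over $U$. We obtain $N$ indices, a smaller $U$, and an analytic field $F$ on a ball $D\supset U$ such that, for these indices,

$$\varphi(x)\in F(x)\perp\Gamma_j(\langle c_j,x\rangle)\qquad(x\in U).\tag{7}$$

Let $V$ be the space of analytic maps $x\mapsto F(x)g$, $g\in\mathbb{R}^N$. Let $V_l(x)$ consist of the members vanishing at $x$ to order at least $l$. Choose a density point $x_0\in U$ near which the dimensions of $V_0,\dots,V_N$ are constant. Almost every point of $U$ qualifies.

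By (D), there are $w\to(x_0,0)$ such that $y\in U$, each of the $N$ sets $y+rS_j$ meets $U$ in positive area, and (6) holds on its hyperplane. By (1), (6) and (7), the map $F(\cdot)\psi(w)$ vanishes on these $N$ intersections. By analyticity, it vanishes on the corresponding hyperplanes within $D$. It is not zero, because

$$\langle F(y)\psi(w),\varphi(y)\rangle=v_w(y)>0.$$

Normalize in $V$ and pass to a limit. We obtain a nonzero member vanishing on $N$ distinct hyperplanes through $x_0$. Hence $V_N(x_0)\ne0$.

Since $\dim V\le N$, there is $l<N$ with $V_l=V_{l+1}$ near $x_0$. Let $x\mapsto g_x$ be an analytic local section of $V_{l+1}$. Differentiating $(\partial^\beta g_x)(x)=0$ for $|\beta|<l$ shows that the derivatives of the section lie in $V_l=V_{l+1}$. Thus $V_{l+1}(x)$ is locally a constant subspace of $V$. Its members vanish on an open set, so it is zero. This contradicts $V_N(x_0)\ne0$. □

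**Theorem 3.2** *Let $K$ be the unit ball of any norm on $\mathbb{R}^n$, $n\ge2$. The following are equivalent.*

1. *$K$ has a lifting on some nonempty open set.*
2. *$K$ has a continuous lifting on $\mathbb{R}^n$.*
3. *$K$ is a polytope, or $\operatorname{int}K=\{P>0\}$ for a real polynomial $P$.*

*If these conditions hold and $K$ is not a polytope, then $P$ can be chosen irreducible.*

*Proof.* Lemmas 3.1 and 3.2 show that 3 implies 2, and 2 clearly implies 1. Assume 1, and suppose that $K$ is not a polytope. Take the data of Lemma 3.3 and put $p_i^w=\langle\psi(w),q_i\rangle$. Then

$$v_w=\sum_ia_ip_i^w\quad\text{on }U.$$

If $y\in U$, then $v_w(y)>0$, so $p^w\ne0$. We use repeatedly that the common real zeros of two coprime polynomials have zero area.

*Step 1: an algebraic piece of the sphere.* By Lemma 3.7, $K$ has finitely many facets. Their complement in $\operatorname{bd}K$ is nonempty and relatively open. Let $\sigma$ be normalized area on this complement. A hyperplane meets $\operatorname{bd}K$ in a facet or in a set of zero area, so $\sigma$ vanishes on hyperplanes.

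By (1), Theorem 3.1 and (D), some nonzero polynomial $\theta\mapsto p_i^w(y+r\theta)$ vanishes on a set of positive $\sigma$-measure. So does one of its irreducible factors $P$. Put $Y=\{P=0\}$. Then $Y\cap\operatorname{bd}K$ has positive area, and $\deg P\ge2$. Consequently, area on $Y$ vanishes on hyperplanes, and $\nabla P\ne0$ at almost every point of $Y$.

*Step 2: parity.* Put $P_w(x)=P((x-y)/r)$. For $y\in U$, extract the largest common power of $P_w$:

$$p_i^w=P_w^{\kappa(w)}\tilde p_i^w,\qquad \tilde v_w=\sum_ia_i\tilde p_i^w,\qquad v_w=P_w^{\kappa(w)}\tilde v_w .$$

The coefficients of $\tilde p^w$ are Borel in $w$; set them to zero when $y\notin U$. For $y\in U$, some $\tilde p_i^w$ is coprime to $P_w$. Apply Theorem 3.1 to $\tilde p^w$ and to normalized area on bounded parts of $Y$. For almost every $w$ with $y\in U$, we obtain

$$\tilde v_w(y+r\theta)\ne0\quad\text{for almost every }\theta\in Y\text{ with }y+r\theta\in U.\tag{8}$$

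Take such a point $x=y+r\theta$ with $\nabla P(\theta)\ne0$. By approximate continuity, $\tilde v_w$ has one strict sign on a subset of $U$ of density one at $x$. If $\kappa(w)$ is even, the same is true of $v_w$. If $\kappa(w)$ is odd, $v_w$ takes each strict sign with density $\frac12$ at $x$. Comparing with (1), we find

$$\theta\in\operatorname{bd}K\ \Longrightarrow\ \kappa(w)\text{ is odd},\qquad\theta\notin\operatorname{bd}K\ \Longrightarrow\ \kappa(w)\text{ is even}.\tag{9}$$

If $Y\setminus\operatorname{bd}K$ had positive area, (D) and (8) would give one $w$ for which both cases of (9) occur. Hence $Y\setminus\operatorname{bd}K$ has zero area.

*Step 3: the sign of $P$.* A relatively closed set of zero area does not disconnect a connected open subset of $\mathbb{R}^n$. So $P$ does not change sign in $\operatorname{int}K$ or in $\mathbb{R}^n\setminus K$. It takes both signs near a regular point of $Y$. Replacing $P$ by $-P$ if necessary, we have $P\ge0$ in $K$ and $P\le0$ outside $\operatorname{int}K$.

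Suppose that $P(\theta_0)=0$ for some $\theta_0\in\operatorname{int}K$. By (D), (8) and (9), there is $w$ with $y\in U$, $\kappa(w)$ odd and $y+r\theta_0\in U$. Then $v_w(y+r\theta_0)=0$, contrary to (1). Therefore $\operatorname{int}K=\{P>0\}$. □

**Corollary 3.1** *Let $n\ge2$ and $1\le p\le\infty$. The $\ell_p$ norm on $\mathbb{R}^n$ has a lifting if and only if $p=1$, $p=\infty$, or $p=a/b$ with $a$ an even and $b$ an odd positive integer.*

*Proof.* The cases $p=1,\infty$ are polyhedral. For $a$ even and $b$ odd, put

$$P(z)=\prod_{\zeta_1^b=\dots=\zeta_n^b=1}\Bigl(1-\sum_i\zeta_i|z_i|^p\Bigr).$$

By invariance under the roots of unity, this is a real polynomial in the quantities $|z_i|^{pb}=z_i^a$. One factor is $1-\|z\|_p^p$. Since $b$ is odd, the other factors occur in conjugate pairs. None vanishes when $\|z\|_p<1$. Hence $\{P>0\}$ is the open unit ball.

Conversely, let $1<p<\infty$ and suppose that a lifting exists. We may restrict to $n=2$. Let $P$ be the irreducible polynomial of Theorem 3.2. Its zeros outside $K$ are singular points of $\{P=0\}$, so there are finitely many.

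The arc $z_2=(1-z_1^p)^{1/p}$, $0<z_1<1$, lies in $\{P=0\}$, and so has a Puiseux expansion at $z_1=0$. Since $1-z_2\sim z_1^p/p$, the exponent $p$ is rational. Write $p=a/b$ in lowest terms. The polynomial $P(s^b,t^b)$ vanishes on an arc of the irreducible curve $s^a+t^a=1$, and hence on the whole curve. For odd $a$, the real points of this curve are unbounded, which gives infinitely many zeros of $P$ outside $K$. Therefore $a$ is even and $b$ is odd. □

**Corollary 3.2** *None of the following norms has a lifting:*

1. *a nonpolyhedral norm whose unit ball has a facet;*
2. *the maximum of two inner product norms, neither of which dominates the other;*
3. *the spectral norm and the nuclear norm on real matrices with at least two rows and two columns.*

*Proof.* By Theorem 3.2, the unit sphere of a nonpolyhedral norm with a lifting lies in one irreducible hypersurface of degree at least two. It can contain neither a facet nor open pieces of two distinct irreducible quadrics. This proves 1 and 2.

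For 3, restrict to symmetric $2\times2$ matrices. In suitable coordinates $(z,t)\in\mathbb{R}^2\times\mathbb{R}$, their eigenvalues are $t\pm|z|$. The spectral norm is $|t|+|z|$, whose sphere contains pieces of two distinct quadratic cones. The nuclear norm is $2\max\{|t|,|z|\}$, which is covered by 1. □

## 4 Conclusions

We have determined all norms for which the ball excluded by one Lipschitz evaluation can be removed exactly by one linear cut in a fixed finite-dimensional space. They are the polyhedral norms and the norms whose open unit ball is given by one polynomial inequality. Outside the polyhedral case, an arbitrary lifting exists only when a polynomial one does. Symmetry of $K$ was not used, so Theorem 3.2 also holds for every convex body with the origin in its interior.

The theorem concerns exact cuts, one per evaluation, for all centers and radii in an open domain. It does not restrict approximate cuts, and it does not determine the smallest dimension of a lifting when one exists.
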